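# CHARACTERIZING RATIONAL SCALING CURVES VIA DILUTED ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory reads a language model as the best predictor that a description budget can buy, with each prototype distribution priced by its KL divergence from a default. Its predictions depend on a data-generating process that is rarely known. We ask what it predicts without one: which per-task scaling curves can optimal models produce at all? At large budgets, and up to a common additive constant, we give a necessary and sufficient condition. The curves can come from optimal models exactly when no model is beaten by an ensemble of the models themselves, each mixed with the default. When the condition fails, its violation is the largest suboptimality that the curves can certify. Three sharp laws follow. A rare benchmark can trace any curve inside an explicit band, and none outside it. Per-task gains between two budgets are dominated by a logistic law, and per-task losses can be independent from one budget to the next. Finally, a task's loss jumps by at most one nat when it receives its own prototype, however much it has left to learn.

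## 1 INTRODUCTION

The average loss of a language model falls smoothly with scale (Kaplan et al., 2020). Its performance on a single task need not. Some tasks improve suddenly (Wei et al., 2022), some deteriorate (McKenzie et al., 2023), and some deteriorate and then recover (Wei et al., 2023).

Anonymous (2026) propose that behavior across scales reflects optimal use of limited resources. Their models route tasks to prototypes and pay for each prototype's description. Given a source, they solve for the optimum and compare it with trained networks. For natural language the source is unknown and the optimum cannot be computed, so they work with a proxy for both.

This raises a question about the theory itself. Suppose we observe the per-task losses of several models, along with their budgets. Is there *any* source for which all of them are optimal? If there always is, optimality alone says nothing about behavior. If not, the obstructions are predictions that hold for every corpus.

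We find all the obstructions in the large-budget limit. They come from one operation. Mixing a prototype with the default, at weight $s$, multiplies its cost by at most $s$ and adds at most $\log(1/s)$ to every loss. Several models can therefore share the budget of one, and an optimal model must beat every such ensemble (Theorem 1). Our main result is the converse: we build a source on which nothing does better than these ensembles (Theorem 2). The characterization gives the exact range of inverse and U-shaped scaling, and the exact extent to which a budget leaves behavior undetermined. The same operation shows that all-or-nothing acquisition of a task is not optimal once the task is worth more than one nat.

## 2 RELATED WORK

**Scaling from optimal allocation.** Michaud et al. (2023) and Pan et al. (2025) derive scaling behavior from sources whose parts are learned in order of frequency. Gu et al. (2025) prove sharp acquisition thresholds for an optimal learner whose capacity is the mutual information between model and data distribution. Their resource differs from the one studied here, so our bounds do not contradict their thresholds. Our objective is that of Anonymous (2026). They show that the budget pins down a near-optimal model of a single query, and note that their argument does not pin down the cells of a model with many tasks. These works reason from a source to its curves. We determine the set of curves over all sources.

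**Combining models.** Several arguments constrain an optimal model by comparing it with a combination of models. Błasiok et al. (2023) obtain multicalibration in this way. Eaton et al. (2026) come closest to our Theorem 1. They bound the squared disagreement of two optimal models by four times the loss removed by doubling their size, and show that the constant is tight for stacking. Theorem 1 is an argument of the same kind. Dilution keeps the combination within the original budget, which yields absolute constants and exponential tails. Theorem 2 goes beyond the tightness of one inequality: for any number of models, our inequalities imply all others.

**Revealed preference and tools.** The form of our question comes from Afriat (1967), who characterized the choices consistent with some utility function, and the gap of § 3 plays the role of his efficiency index (Afriat, 1972). Caplin & Dean (2015) give such a characterization for costly attention, where the cost is unknown. Here the cost is known and the source is not. The $\log(1/s)$ penalty is the usual price of a mixture code (Cover & Thomas, 2006). Our construction borrows from dictatorship tests the idea of decoding a function into a few influential coordinates (Khot & Naor, 2009; O'Donnell, 2014). Our extremal example uses the Gumbel identity behind logit choice (McFadden, 1974). Lemma 2 is related to the approximate cardinality bound for the information bottleneck of Hirche & Winter (2020), but the description cost frees it from any dependence on alphabet size.

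## 3 MODELING RATIONAL SCALING CURVES

A *source* consists of finitely many tasks with prior $\rho$, a target $P_t$ for each task on a finite outcome set, and a default $\pi$ of full support. A *model* $Q$ has finitely many prototypes $q_k$ and a router $p(k\mid t)$. Write $T$ for a random task, $K$ for its route, and $m_k=\Pr(K=k)$ for the mass of prototype $k$'s *cell*. Following Eqs. (2)–(3) of Anonymous (2026), the per-task loss, the loss and the rate are

$$L_Q(t)=\sum_k p(k\mid t)\,\mathrm{KL}(P_t\|q_k),\qquad d(Q)=\mathbb E\,L_Q(T),\qquad \ell(Q)=I(T;K)+\sum_k \mathrm{KL}(q_k\|\pi). \tag{1}$$

We consider only models of finite loss. At temperature $\lambda>0$, let $V(\lambda)=\min_Q[d(Q)+\lambda\ell(Q)]$. The *excess* of $Q$ is $d(Q)+\lambda\ell(Q)-V(\lambda)$, and $Q$ is *optimal* if its excess is zero.

A *profile* $(X,r)$ records what we observe of $n$ models. The integrable random vector $X\in\mathbb R^n$ lists their losses on a random task, so each value of $X$ is one task's scaling curve. The vector $r\in[0,\infty)^n$ lists their rates. For $s\in[0,1]^n$, with $\log(1/0)=\infty$, define

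$$\Phi_\lambda(s)=\mathbb E\min_j\Big[X_j+\log\frac1{s_j}\Big]+\lambda\sum_j s_jr_j. \tag{2}$$

This prices a *diluted ensemble*, in which model $j$ is kept at strength $s_j$ and each task uses the model that then suits it best. The unit vector $s=e_i$ gives model $i$ alone.

**Theorem 1 (dilution bound).** *Take any source and any models $Q_1,\dots,Q_n$, and let $X_j=L_{Q_j}(T)$ and $r_j=\ell(Q_j)$. For every $\lambda>0$,*

$$V(\lambda)\le\min_s\Phi_\lambda(s)+\eta(\lambda),\qquad \eta(\lambda)=\lambda+\lambda\log(1+4\lambda^{-3}). \tag{3}$$

The term $\eta$ pays for routing (App. A). It does not depend on the source, and it vanishes as $\lambda\to0$. For example, $\eta(10^{-6})<5\times10^{-5}$.

Given temperatures $\lambda_1,\dots,\lambda_n>0$, define the *gap* of model $i$ as

$$\delta_i=\Phi_{\lambda_i}(e_i)-\min_s\Phi_{\lambda_i}(s)\ \ge 0. \tag{4}$$

By Theorem 1, model $i$ has excess at least $\delta_i-\eta(\lambda_i)$. Gaps depend only on differences between models' losses on the same task. They can therefore be computed from cross-entropies, without knowing the targets' entropies or the default.

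Gaps are unchanged if we add a constant $B$ to all losses, or multiply all rates by $C$ and divide all temperatures by $C$. We accordingly define a *realization* of $(X,r)$ as a sequence of sources, each with models $Q_1,\dots,Q_n$, constants $B$ and $C$, and a coupling of $T$ with $X$, along which

$$C\to\infty,\qquad \ell(Q_j)/C\to r_j,\qquad \mathbb E\,|L_{Q_j}(T)-B-X_j|\to0\quad\text{for all } j. \tag{5}$$

The profile is *rational* at $\lambda_1,\dots,\lambda_n$ if it has a realization in which each $Q_i$ is exactly optimal at temperature $\lambda_i/C$.

**Theorem 2 (dilution is the only obstruction).** *Fix a profile and temperatures $\lambda_1,\dots,\lambda_n>0$.*

*(a) In every realization, the excess of $Q_i$ at $\lambda_i/C$ has limit inferior at least $\delta_i$. In some realization it converges to $\delta_i$, for all $i$ at once.*

*(b) If the temperatures are distinct, the profile is rational if and only if $\delta_1=\dots=\delta_n=0$.*

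We construct the sources in § 4 and prove the theorem in Apps. B and C.

### 3.1 Predictions

Particular choices of $s$ give laws that hold for every source. We state them here with vanishing routing terms omitted. The appendices give bounds valid at every temperature. Write $H$ for binary entropy in nats.

**Prediction 1. The band law (App. D).** Let a *benchmark* be a set of tasks of total mass $\alpha$, with mean losses $x_1,\dots,x_n$ at rates $0<r_1<\dots<r_n$. Suppose $0<\alpha<r_1/r_n$. Optimal models can produce this curve if and only if

$$\max_j\,(x_j+\log r_j)-\min_j\,(x_j+\log r_j)\ \le\ H(\alpha)/\alpha. \tag{6}$$

Plotted against log rate, the curve must stay in a band of slope $-1$ and height $H(\alpha)/\alpha\approx\log(e/\alpha)$. Every shape inside the band occurs, with any number of reversals. Over a tenfold increase in rate, a benchmark holding 1% of the data can gain up to 7.9 nats or lose up to 3.3 nats.

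**Prediction 2. The logistic law (App. E).** Let $\Delta$ be the loss that a random task sheds between an optimum of rate $R$ and any model of rate $\kappa R$, where $\kappa\ge1$. For every real $x$,

$$\mathbb E(\Delta-x)_+\ \le\ \log(1+\kappa e^{-x})\ =\ \mathbb E(\log\kappa+\Lambda-x)_+, \tag{7}$$

where $\Lambda$ is standard logistic. One rational profile attains equality for all $x$ and all pairs of its budgets. In it, a task's losses at different budgets are *independent*, and a third of the tasks get worse at each doubling. Independence is also compatible with a power law for the average loss. Optimality alone therefore implies no order of acquisition. It fixes per-task loss to within about $\lambda R$, the slope of loss against log rate, and in general no better.

**Prediction 3. The one-nat law (App. F).** Take optima at temperatures $\lambda\ge\lambda'$ and any cell of the second. The tasks of that cell gain, on average, at most

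$$1+\log(\lambda/\lambda')\ \text{ nats}. \tag{8}$$

The bound is sharp. In particular, when a fact receives its own prototype at a critical temperature, the probability of its answer jumps by a factor of at most $e$.

## 4 CONSTRUCTION 1: A SOURCE FOR EVERY PROFILE

Theorem 2 needs a source on which the prescribed models exist and no other model helps. We give every task $n$ features, one from each of $n$ large pools. Model $j$ holds one prototype for each feature in pool $j$. The size of the pool sets its rate, and the strength with which a task expresses its feature sets its loss.

### 4.1 Setup

Suppose that $X$ takes finitely many values in $[0,M]^n$, that $\sum_jX_j$ is constant, and that every $r_j>0$. App. C removes these assumptions. For a large integer $G$, put

$$b=e^{-G},\quad A=b^{-n-1},\quad N=b^{-5n-5},\quad C=AN,\quad B=(n-1)G-\textstyle\sum_jX_j .$$

Take disjoint pools $F_1,\dots,F_n$ of sizes $\lceil r_jN\rceil$, with union $F$. An outcome is a vector $y\in\{0,1\}^F$ or a blank $\bot$. Under the background law $\mu$, the coordinates of $y$ are independent and equal 1 with probability $b$. The default is

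$$\pi=(1-e^{-A})\,\delta_\bot+e^{-A}\mu .$$

A task is a tuple $t=(x,v_1,\dots,v_n)$, where $x$ is drawn as $X$ and each $v_j$ is uniform on $F_j$, all independently. Its target $P_t$ agrees with $\mu$, except that coordinate $v_j$ equals 1 with probability $\theta_j=1-x_j/G$ for each $j$.

### 4.2 Results

**Proposition 1 (no model beats dilution).** *As $G\to\infty$, the following hold.*

*(i) There are models $Q_j$ with $\ell(Q_j)/C\to r_j$ and $L_{Q_j}(t)-B-x_j\to0$ uniformly in $t$.*

*(ii) For any sequence of models $Q$ with $\ell(Q)/C$ bounded, there are random vectors $S\in[0,1]^n$, independent of $X$, such that*

$$\frac{\ell(Q)}C\ge\mathbb E\sum_jr_jS_j-o(1),\qquad \mathbb E\big(Y-L_Q(T)+B\big)_+\to0,$$

*where $Y=\min\{\log G,\ \min_j[X_j+\log(1/S_j)]\}$.*

The proof (App. B) rests on three facts. A prototype costs about $A$ times the mass it moves off the blank. It must divide that mass among the features it serves, because distinct features rarely occur together. It can do better on tasks that contain two of its features, but those tasks have negligible total mass.

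## 5 CONSTRUCTION 2: A SINGLE FACT

A source with two tasks shows how an optimum acquires a fact. There are two outcomes, and we identify a distribution with its probability of outcome 1. The background task has mass $1-w$ and target $p_0\in(0,1/e)$. The fact has mass $w$ and target 1. The default is $e^{-1/w}$, and the temperature is $\lambda=w^2/u$ for a fixed $u>0$. As $w\to0$, every optimum satisfies (App. F)

$$e^{-L_Q(\text{fact})}\ \longrightarrow\ \begin{cases}p_0,&u<ep_0,\\ \min(u,1),&u>ep_0.\end{cases} \tag{9}$$

The fact is first read through the background's prototype. It then receives its own, and its probability jumps by exactly a factor of $e$. The rest is acquired continuously, in proportion to $1/\lambda$.

The atomic case of Prediction 2 in Anonymous (2026) treats acquisition as a single purchase that removes a task's whole loss. Under Eq. (1), that step is not optimal for a loss above one nat, up to routing. By Eq. (8), a fact that ends in its own cell sheds $\Delta\ge1$ nats only if the temperature falls by a factor of at least $e^{\Delta-1}$. Their recall experiment includes facts worth up to 10.8 nats, for which this factor is about 18,000. That their measured acquisition curves rise gradually is thus no evidence against optimality.

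## 6 CONCLUSION

With the source left free, resource optimality asserts one thing about scaling curves: diluted ensembles do not help. This caps the size of emergence and of inverse scaling by universal constants, and it leaves their shape and order open. Stronger predictions must come from assumptions about the source.

The upper bounds hold for every finite source and temperature. The converse is asymptotic. It concerns finitely many temperatures, and its outcome sets and offset $B$ grow without bound. A fixed vocabulary or a bound on absolute loss may impose further constraints, which we have not characterized. We also have not measured the gaps of trained networks.

## 7 AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## A PROOF OF THEOREM 1

Setting: any source, with Eq. (1). The *cost* of a prototype is $\mathrm{KL}(q\|\pi)$.

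**Existence of optima.** Fix a model's prototypes and posteriors $p(t\mid k)$. Loss and routing are then linear in the masses, which range over the polytope $\{m\ge0:\sum_km_kp(\cdot\mid k)=\rho\}$. A vertex has no more positive masses than there are tasks, and discarding unused prototypes cannot raise the cost. We may therefore restrict to a compact set of models, on which the objective is lower semicontinuous.

**Lemma 1 (dilution).** *For $0<s\le1$, let $q^s=sq+(1-s)\pi$. For every $P$,*

$$\mathrm{KL}(q^s\|\pi)\le s\,\mathrm{KL}(q\|\pi),\qquad \mathrm{KL}(P\|q^s)\le\mathrm{KL}(P\|q)+\log(1/s). \tag{A.1}$$

*Every prototype of an optimum satisfies $\lambda\,\mathrm{KL}(q_k\|\pi)\le m_k$.*

*Proof.* The first bound is convexity, and the second follows from $q^s\ge sq$. Diluting $q_k$ with the router fixed cannot improve an optimum, so $\lambda(1-s)\,\mathrm{KL}(q_k\|\pi)\le m_k\log(1/s)$. Divide by $1-s$ and let $s\to1$. □

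**Lemma 2 (routing is cheap).** *For any finite list of prototypes with total cost $c$,*

$$V(\lambda)\le\mathbb E\min_k\mathrm{KL}(P_T\|q_k)+\lambda c+\eta(\lambda). \tag{A.2}$$

*Proof.* If $\lambda c>1$, dilute every prototype with $s=1/(\lambda c)$. The right side changes by at most $\log(\lambda c)+1-\lambda c\le0$. So assume $c\le1/\lambda$.

*Grouping.* Let $a=\lambda^2/2$. Start with singleton groups, and merge two groups whenever each has total cost at most $a/2$. At the end, at most one group has cost at most $a/2$. There are thus at most $1+2c/a\le1+4\lambda^{-3}$ groups, and each group with more than one member costs at most $a$.

*Merging.* For such a group, let $u=\max(1,\max_kq_k/\pi)$ pointwise, $Z=\mathbb E_\pi u\ge1$, and $\bar q=\pi u/Z$. The function $\phi(z)=z\log z-z+1$ is nonnegative, vanishes at 1, and satisfies $\mathrm{KL}(q\|\pi)=\mathbb E_\pi\phi(q/\pi)$. Hence, summing over the group,

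$$Z\,\mathrm{KL}(\bar q\|\pi)+\phi(Z)=\mathbb E_\pi\phi(u)\le\sum_k\mathrm{KL}(q_k\|\pi)\le a .$$

So $\bar q$ costs no more than its group. Since $\phi(e^x)=\int_0^xte^t\,dt\ge x^2/2$ for $x\ge0$, we also have $\log Z\le\sqrt{2a}=\lambda$. As $\bar q\ge q_k/Z$, replacing any member by $\bar q$ adds at most $\lambda$ to any task's loss.

*Routing.* Keep one prototype per group and route each task to its nearest. Then $I(T;K)\le\log(1+4\lambda^{-3})$, which gives (A.2). □

*Proof of Theorem 1.* For each $j$ with $s_j>0$, dilute the prototypes of $Q_j$ by $s_j$, and pool the results. By (A.1), the list costs at most $\sum_js_jr_j$ and offers task $t$ a loss of at most $\min_j[L_{Q_j}(t)+\log(1/s_j)]$. Apply Lemma 2. □

Applied to an optimum's own prototypes, Lemma 2 gives $\lambda I(T;K)\le\eta(\lambda)$. With Lemma 1, every optimum therefore has

$$\lambda\,\ell(Q)\le1+\eta(\lambda). \tag{A.3}$$

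## B PROOF OF PROPOSITION 1

Setting: § 4.1, with $n$, $M$ and $r$ fixed. Each $o(1)$ is uniform over tasks and prototypes. A divergence between two numbers means the divergence between the Bernoulli laws with those means.

Define the *gain* of a prototype as $\Gamma_t(q)=\mathbb E_{P_t}\log(q/\mu)$. We have $\mathrm{KL}(\theta_j\|b)=G-x_j+o(1)$, so $\mathrm{KL}(P_t\|\mu)=B+G+o(1)$ and

$$\mathrm{KL}(P_t\|q)-B=G-\Gamma_t(q)+o(1). \tag{B.1}$$

We also use the pointwise bound $P_t\le b^{-n}\mu$.

**Proof of (i).** Let $q_v$ agree with $\mu$, except that coordinate $v$ equals 1 with probability $1-1/G$. Model $Q_j$ routes task $t$ to $q_{v_j}$. Then

$$\Gamma_t(q_{v_j})=\theta_j\log\frac{1-1/G}{b}+(1-\theta_j)\log\frac{1/G}{1-b}=G-x_j+o(1).$$

Each prototype costs $A+O(G)$, and routing costs $\log|F_j|$. So $\ell(Q_j)/C\to r_j$. □

Part (ii) requires control of arbitrary prototypes.

**Lemma 3 (a prototype divides its mass among features).** *Let $q$ have mass $h=1-q(\bot)\ge b^n$ off the blank. There are weights $a_v\ge0$ with $\sum_va_v\le h$, and a set $J\subseteq F$ of size $O(G^2b^{-2n-2})$, such that every task with at most one feature in $J$ satisfies*

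$$G-\Gamma_t(q)\ \ge\ \min\Big\{\log G,\ \min_j\big[x_j+\log(1/a_{v_j})\big]\Big\}-o(1). \tag{B.2}$$

*Proof.* *Truncation.* On $\{0,1\}^F$, let $f=q/\mu$, so that $\mathbb E_\mu f=h$. Let $g$ be $\log f$ clipped to $[-D,D]$, where $D=(n+1)G$. Then $\log f\le g+e^{-D}f$ and $e^g\le f+e^{-D}$. Since $e^{-D}=b^{n+1}$ and $P_t\le b^{-n}\mu$,

$$\Gamma_t(q)\le\mathbb E_{P_t}g+b,\qquad \mathbb E_\mu e^g\le(1+b)h. \tag{B.3}$$

*Reduction to one feature.* The functions $\chi_U=\prod_{v\in U}(y_v-b)/\sqrt{b(1-b)}$, for $U\subseteq F$, form an orthonormal basis under $\mu$. Write $g=\sum_U\hat g(U)\chi_U$, so that $\sum_U\hat g(U)^2\le D^2$. Let $J$ be the union of the sets $U$ with $|U|\le n$ and $|\hat g(U)|>b^{n+1}$. Then $|J|\le nD^2b^{-2n-2}$.

Take a task with at most one feature in $J$, and choose $j$ so that none of its features other than $v_j$ lies in $J$. The mean $\mathbb E_{P_t}\chi_U$ vanishes unless $U\subseteq\{v_1,\dots,v_n\}$, and is then at most $b^{-n/2}$ in absolute value. Every such $U$ other than $\emptyset$ and $\{v_j\}$ contains a feature outside $J$, so $|\hat g(U)|\le b^{n+1}$. These terms total at most $2^nb^{n/2+1}$. With $g_v^z=\mathbb E_\mu[g\mid y_v=z]$, the two remaining terms give

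$$\mathbb E_{P_t}g\le\theta_j\,g^1_{v_j}+(1-\theta_j)\,g^0_{v_j}+o(1).$$

By Jensen's inequality and (B.3), $g_v^0\le\log\frac{1+b}{1-b}$. Therefore

$$\Gamma_t(q)\le\theta_j\,g^1_{v_j}+o(1). \tag{B.4}$$

*Weights.* Put $w_v=b\,e^{g^1_v}$, and call $v$ *active* if $w_v\ge1/G$. If $v_j$ is not active, then $\theta_jg^1_{v_j}\le G-\log G$. If it is active, then

$$\theta_j\,g^1_{v_j}=(1-x_j/G)(G+\log w_{v_j})\le G-x_j+\log w_{v_j}+\frac{M\log G}{G}. \tag{B.5}$$

*Total weight.* Let $W$ be any set of at most $2G$ active features. For $v\in W$, let $\mathcal E_v$ be the event that $y_v=1$ and all other coordinates in $W$ are 0. These events are disjoint. Given $y_v=1$, the event $\mathcal E_v$ fails with $\mu$-probability at most $2Gb$. Since $|g|\le D$, it follows that $\mathbb E_\mu[g\mid\mathcal E_v]\ge g^1_v-4DGb$. Jensen's inequality now gives

$$\mathbb E_\mu\big[e^g\,\mathbf 1_{\mathcal E_v}\big]\ge(1-2Gb)\,e^{-4DGb}\,w_v .$$

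Summing and using (B.3),

$$\sum_{v\in W}w_v\le Zh,\qquad Z=\frac{(1+b)\,e^{4DGb}}{1-2Gb}\to1 .$$

A set of exactly $2G$ active features would have total weight at least 2, which is impossible for large $G$. So there are fewer than $2G$ active features, and we may take $W$ to be all of them. Set $a_v=w_v/Z$ for active $v$, and $a_v=0$ otherwise. Then $\sum_va_v\le h$, and (B.2) follows from (B.4) and the two cases above. □

**Proof of (ii).** Let $h_k=1-q_k(\bot)$. Call $q_k$ *heavy* if $h_k\ge b^n$, and *light* otherwise.

*Light prototypes.* By Jensen's inequality, $\Gamma_t(q_k)\le\log(b^{-n}h_k)<0$. So $G-\Gamma_t(q_k)\ge\log G$ for every task.

*Rate.* By data processing, a heavy prototype costs at least

$$\mathrm{KL}(h_k\|e^{-A})\ge h_kA-\log2\ge(1-b)\,h_kA,$$

where we used $h_kA\ge1/b$. Summing over heavy prototypes,

$$\sum_kh_k\le\frac{\ell(Q)}{(1-b)A}=O(N). \tag{B.6}$$

In particular, there are $O(Nb^{-n})$ of them. Let $s_v\in[0,1]$ be the largest weight that Lemma 3 assigns to $v$ in any heavy prototype, or zero if there is none. Put $S_j=s_{v_j}$. Then $S$ depends only on the task's features, so it is independent of $X$, and

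$$\mathbb E\sum_jr_jS_j\le\frac1N\sum_{v\in F}s_v\le\frac1N\sum_{k\text{ heavy}}h_k\le\frac{\ell(Q)}{(1-b)C}.$$

*Loss.* Call a task *bad* if it has two features in the set $J$ of some heavy prototype. For one prototype this has probability $O(|J|^2/N^2)$. The bad tasks therefore have total mass

$$O\big(Nb^{-n}\cdot G^4b^{-4n-4}/N^2\big)=O(G^4b).$$

On any other task, (B.1), (B.2) and the bound for light prototypes give $\mathrm{KL}(P_t\|q_k)-B\ge Y-o(1)$ for every $k$. The same bound holds for $L_Q(t)-B$, whatever the router. On a bad task, $Y-L_Q(t)+B\le\log G+B=O(G)$. Bad tasks thus contribute $O(G^5b)\to0$ to $\mathbb E(Y-L_Q(T)+B)_+$. □

## C PROOF OF THEOREM 2

Setting: § 3's profiles and Proposition 1.

By dominated convergence, $\Phi_\lambda$ is continuous from $[0,1]^n$ to $(-\infty,\infty]$, so its minimum is attained. Replacing $(X,r)$ by $(X',r')$ changes each finite value of $\Phi_\lambda$ by at most $\mathbb E\max_j|X_j-X_j'|+\lambda\sum_j|r_j-r_j'|$. Gaps are therefore continuous in the profile.

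**Necessity.** In a realization, apply Theorem 1 at temperature $\lambda_i/C$. The excess of $Q_i$ is at least the gap of the profile $(L_{Q_j}(T)-B,\ \ell(Q_j)/C)_j$ at $\lambda_i$, less $\eta(\lambda_i/C)$. This tends to $\delta_i$, which proves the first claim of (a) and the "only if" of (b).

**Padding.** For sufficiency, first let $X$ take finitely many values and let every $r_j>0$. Shift $X$ by a constant so that it lies in $[0,M]^n$. Add a coordinate

$$X_0=(n+1)M-\sum_{j\ge1}X_j,\qquad r_0=2r_1 .$$

The coordinates now have constant sum, and $X_0\ge X_1$. Replacing $(s_0,s_1)$ by $(0,\max(s_0,s_1))$ lowers the padded $\Phi_\lambda$ by at least $\lambda r_1s_0$. So padding changes neither the minimum nor the minimizers. We use the source of § 4.1 for the padded profile, and again write $n$ and $M$ for its dimension and bound.

**The value of the source.** Fix $\lambda>0$. Theorem 1, applied to the models of Proposition 1(i), gives

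$$V(\lambda/C)-B\le\min_s\Phi_\lambda(s)+o(1). \tag{C.1}$$

Let $Q$ be optimal at $\lambda/C$. By (A.3), $\ell(Q)/C$ is bounded, so Proposition 1(ii) applies. Condition on $S=s$. If $\max_js_j\ge e^M/G$, the cap $\log G$ in $Y$ has no effect. Otherwise $Y\ge\log G-M$. Since $S$ is independent of $X$,

$$V(\lambda/C)-B\ge\mathbb E\min\{\Phi_\lambda(S),\ \log G-M\}-o(1). \tag{C.2}$$

Thus $V(\lambda/C)-B\to\min_s\Phi_\lambda(s)$. The model $Q_i$ of Proposition 1(i) therefore has excess tending to $\delta_i$. This proves (a) for these profiles.

**Exact optima.** Suppose also that $e_i$ is the *unique* minimizer of $\Phi_{\lambda_i}$. Let $Q$ be any optimum at $\lambda_i/C$. By compactness, $\Phi_{\lambda_i}$ is bounded away from its minimum outside each neighborhood of $e_i$. So (C.1) and (C.2) force $S\to e_i$ in probability.

Then $Y\to X_i$ in probability. Since $Y\ge0$ and $X_i\le M$, we get $\mathbb E(X_i-Y)_+\to0$. Proposition 1(ii) now yields

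$$\mathbb E\big(X_i-L_Q(T)+B\big)_+\to0,\qquad \liminf\,\ell(Q)/C\ge r_i. \tag{C.3}$$

We also know that $d(Q)-B+\lambda_i\ell(Q)/C\to\mathbb EX_i+\lambda_ir_i$. With (C.3), this forces both $d(Q)-B\to\mathbb EX_i$ and $\ell(Q)/C\to r_i$. Finally,

$$\mathbb E|L_Q(T)-B-X_i|=\big(d(Q)-B-\mathbb EX_i\big)+2\,\mathbb E\big(X_i-L_Q(T)+B\big)_+\to0 .$$

So if uniqueness holds for every $i$, the exact optima realize the profile.

**General profiles.** For (a), approximate $X$ in $L^1$ by finitely valued vectors and $r$ by positive vectors, and take a diagonal sequence.

For (b), suppose that all gaps vanish. We must approximate the profile by ones with unique minimizers. First replace $X$ by its conditional expectation on a finite partition, chosen so that the two are close in $L^1$. This leaves $\Phi_{\lambda_i}(e_i)$ unchanged. By concavity of the minimum, it does not lower any $\Phi_{\lambda_i}(s)$. The gaps remain zero.

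Next consider the deterministic profile $X_j^\circ=\frac12\log\lambda_j$, $r_j^\circ=1/(2\lambda_j)$. Given $s\ne0$, let $j$ attain the minimum in Eq. (2), and put $z=s_j\lambda_i/\lambda_j$. Then

$$2\big[\Phi^\circ_{\lambda_i}(s)-\Phi^\circ_{\lambda_i}(e_i)\big]=(z-1-\log z)+\log\frac1{s_j}+\sum_{k\ne j}s_k\frac{\lambda_i}{\lambda_k}.$$

All three terms are nonnegative. They vanish together only if $s=e_j$ and $\lambda_j=\lambda_i$. As the temperatures are distinct, this means $s=e_i$.

For fixed $s$, the difference $\Phi_{\lambda_i}(s)-\Phi_{\lambda_i}(e_i)$ is concave in $(X,r)$. Hence for $0<\tau<1$, the profile $(1-\tau)(X,r)+\tau(X^\circ,r^\circ)$ has $e_i$ as its unique minimizer at $\lambda_i$, for every $i$. It is finitely valued with positive rates, so it is rational. Let $\tau\to0$, refine the partition, and take a diagonal sequence. □

## D FORMAL TREATMENT OF PREDICTION 1

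Setting: a model $Q$ with rate $R>0$ and excess $\delta$ at $\lambda$, and any model $Q'$ with rate $\kappa R$. Let $\Delta=L_Q(T)-L_{Q'}(T)$.

**Upper bound.** *For a benchmark $\mathcal A$ of mass $\alpha\in(0,1)$ with $\alpha\le\kappa$,*

$$\mathbb E[\Delta\mid T\in\mathcal A]\le\log\kappa+\frac{H(\alpha)+\delta+\eta(\lambda)}{\alpha}. \tag{D.1}$$

*Proof.* Use Theorem 1 with $s=(1-\alpha,\ \alpha/\kappa)$, whose rate term is $\lambda R$. Bound the minimum in Eq. (2) by its second entry on $\mathcal A$ and by its first elsewhere. This gives

$$-\delta\le-\alpha\,\mathbb E[\Delta\mid T\in\mathcal A]+(1-\alpha)\log\frac1{1-\alpha}+\alpha\log\frac\kappa\alpha+\eta(\lambda).\qquad\square$$

**Band law, precise statement.** *Let $0<r_1<\dots<r_n$ and $0<\alpha<r_1/r_n$. Eq. (6) holds if and only if there is a sequence of sources, with constants $B$ and $C$, optima $Q_j$ at temperatures tending to zero, and benchmarks $\mathcal A$, such that*

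$$\ell(Q_j)/C\to r_j,\qquad \rho(\mathcal A)\to\alpha,\qquad \mathbb E[L_{Q_j}(T)\mid T\in\mathcal A]-B\to x_j .$$

*Proof.* Necessity is (D.1), applied to every ordered pair of models.

For sufficiency, let $\beta_j=x_j+\log r_j$. Adding a constant to $x$ if needed, assume $\beta\ne0$. Take $\lambda_j=1/r_j$. Let $X$ equal $x$ with probability $\alpha$, and otherwise let $X_j=-\log r_j-\alpha\beta_j/(1-\alpha)$ for all $j$. Then $\mathbb EX_j=-\log r_j$.

Fix $s\ne0$ and let $z=\sum_js_jr_j$. Let $j$ and $k$ attain the minimum in Eq. (2) at the first and second values of $X$. The expected minimum equals

$$\alpha(\beta_j-\beta_k)-\alpha\log(s_jr_j)-(1-\alpha)\log(s_kr_k).$$

If $j=k$, this is at least $-\log z$. If $j\ne k$, concavity of the logarithm gives

$$\alpha\log\frac{s_jr_j}\alpha+(1-\alpha)\log\frac{s_kr_k}{1-\alpha}\le\log z .$$

The expected minimum is then at least $\alpha(\beta_j-\beta_k)+H(\alpha)-\log z$, which is at least $-\log z$ by Eq. (6). In both cases,

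$$\Phi_{\lambda_i}(s)\ge-\log z+z/r_i\ge1-\log r_i=\Phi_{\lambda_i}(e_i).$$

By Theorem 2(b), the profile is rational. Let $\mathcal A$ contain the tasks whose vector $(L_{Q_j}(t)-B)_j$ is nearer to $x$ than to the other value of $X$. The limits follow from Eq. (5). □

## E FORMAL TREATMENT OF PREDICTION 2

Setting: $Q$, $Q'$ and $\Delta$ as in App. D.

**Logistic law, precise statement.** *If $x\ge0$ or $\kappa\ge1$, then*

$$\mathbb E(\Delta-x)_+\le\log(1+\kappa e^{-x})+\delta+\eta(\lambda). \tag{E.1}$$

*If $x\ge0$, then also*

$$\mathbb E(\Delta-x)_+\le\lambda R\,\kappa e^{-x}+\delta+\eta(\lambda). \tag{E.2}$$

*Proof.* Take $s=(s_1,\ s_1e^{-x})$. The minimum in Eq. (2) is $L_Q(T)+\log(1/s_1)-(\Delta-x)_+$. Theorem 1 therefore gives

$$\mathbb E(\Delta-x)_+\le\log(1/s_1)+\lambda R\,\big[s_1(1+\kappa e^{-x})-1\big]+\delta+\eta(\lambda).$$

Choose $s_1=1/(1+\kappa e^{-x})$ for (E.1) and $s_1=1$ for (E.2). The hypotheses ensure that $s_1e^{-x}\le1$. □

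**Independence, precise statement.** *Let $\varepsilon:(0,\infty)\to\mathbb R$ be differentiable and strictly convex, with $0<\sigma\le-r\varepsilon'(r)\le1$ for all $r$. Let $E_1,\dots,E_n$ be independent standard exponentials. For any distinct positive rates, the profile*

$$X_j=\varepsilon(r_j)+\sigma\log E_j \tag{E.3}$$

*is rational at the temperatures $\lambda_j=-\varepsilon'(r_j)$.*

*Proof.* Let $f=e^{-\varepsilon/\sigma}$. Since $-r\varepsilon'(r)\le1$, we have $\varepsilon(sr)\le\varepsilon(r)+\log(1/s)$. So whenever $s_j>0$,

$$X_j+\log(1/s_j)\ge\sigma\log\frac{E_j}{f(s_jr_j)} .$$

The minimum of the ratios $E_j/f(s_jr_j)$ is exponential with rate $\sum_{j:s_j>0}f(s_jr_j)$. Since $-r\varepsilon'(r)\ge\sigma$, the function $f(r)/r$ is nondecreasing. That rate is therefore at most $f(z)$, where $z=\sum_js_jr_j$. Hence

$$\Phi_{\lambda_i}(s)\ge\sigma\,\mathbb E\log E_1+\varepsilon(z)+\lambda_iz\ge\Phi_{\lambda_i}(e_i),$$

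where the last step is convexity of $\varepsilon$. The temperatures are distinct, so Theorem 2(b) applies. □

Three consequences follow.

*Sharpness.* With $\varepsilon(r)=-\sigma\log r$ and $\kappa=r_j/r_i$, the difference $X_i-X_j$ is distributed as $\sigma(\log\kappa+\Lambda)$. At $\sigma=1$ this gives equality in Eq. (7). For every $\sigma\le1$, a fraction $1/(1+\kappa)$ of tasks get worse.

*Power laws.* Let $\varepsilon(r)=ar^{-\gamma}$ on $[r_1,r_n]$, with $a,\gamma>0$ and $\gamma\varepsilon(r_1)\le1$. Extend it so that $-r\varepsilon'(r)$ is continuous, and constant on each side of the interval. Then (E.3) is rational with $\sigma=\gamma\varepsilon(r_n)$.

*Precision.* By (E.2), two optima with the same temperature and rate satisfy $\mathbb E|\Delta|\le2\lambda R+2\eta(\lambda)$. The profile with $\varepsilon(r)=-\sigma\log r$ has $\lambda_jr_j=\sigma$, and $\mathbb E|X_i-X_j|\to2\sigma\log2$ as the rates merge. So optima at arbitrarily close rates can differ by a constant multiple of $\lambda R$ on an average task.

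## F FORMAL TREATMENT OF PREDICTION 3

Setting: optima $Q$ at $\lambda$ and $Q'$ at $\lambda'$. Fix a prototype $q'_k$ of $Q'$ with mass $m>0$ and posterior $p'(t\mid k)$. Define

$$\psi(\kappa)=\min_{0<s\le1}\big[\log(1/s)+\kappa s\big]=\begin{cases}\kappa,&\kappa\le1,\\1+\log\kappa,&\kappa\ge1.\end{cases}$$

**One-nat law, precise statement.**

$$\sum_tp'(t\mid k)\big[L_Q(t)-\mathrm{KL}(P_t\|q_k')\big]\le\psi(\lambda/\lambda')+\lambda\log(e/m). \tag{F.1}$$

*Proof.* Write $\bar\Delta$ for the left side. By Lemma 1, $q_k'$ costs at most $m/\lambda'$. Dilute it by $s$ and add it to $Q$. Send task $t$ to it with probability $p'(k\mid t)$, and otherwise route as before.

The new route is a function of the old route and one bit of mean $m$. Routing information thus rises by at most $H(m)\le m\log(e/m)$. Loss changes by at most $m[\log(1/s)-\bar\Delta]$, and description rises by at most $sm/\lambda'$. Since $Q$ is optimal,

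$$\bar\Delta\le\log(1/s)+s\lambda/\lambda'+\lambda\log(e/m).$$

Minimize over $s$. □

**Proof of Eq. (9).** In the source of § 5, $\lambda\,\mathrm{KL}(q\|\pi)=wq/u+O(w^2)$ uniformly in $q$, and $\lambda I(T;K)=O(w^2)$. Let

$$\mathcal J(q)=(1-w)\,\mathrm{KL}(p_0\|q)+\lambda\,\mathrm{KL}(q\|\pi),\qquad \mathcal J^\star=\min_q\mathcal J(q)=O(w).$$

Any $q$ with $\mathcal J(q)=O(w)$ tends to $p_0$.

*Upper bound.* Serve the background with a minimizer of $\mathcal J$. The fact can share that prototype or take the prototype $\min(u,1)$. Thus

$$V(\lambda)\le\mathcal J^\star+w\min\{\log(1/p_0),\ \psi(1/u)\}+o(w). \tag{F.2}$$

*Lower bound.* In an optimum, let $q_0$ be a prototype nearest the background's target, and let $q_1$ be the largest prototype. Then $q_0\to p_0$, $L_Q(\text{fact})\ge\log(1/q_1)$, and

$$V(\lambda)\ge\mathcal J^\star+w\big[L_Q(\text{fact})+\mathbf 1\{q_1\ne q_0\}\,q_1/u\big]-O(w^2). \tag{F.3}$$

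The bracket is at least $\log(1/p_0)-o(1)$ if $q_1=q_0$. Otherwise it is at least $\log(1/q_1)+q_1/u$, whose unique minimum $\psi(1/u)$ is attained at $q_1=\min(u,1)$.

*Comparison.* Because $p_0<1/e$, the quantity $\psi(1/u)$ exceeds $\log(1/p_0)$ when $u<ep_0$, and is smaller when $u>ep_0$. In the first case, (F.2) and (F.3) force $q_1=q_0$ for small $w$, and $L_Q(\text{fact})\to\log(1/p_0)$. In the second, they force $q_1\to\min(u,1)$ and $L_Q(\text{fact})\to-\log\min(u,1)$. □

**Sharpness.** Let $ep_0<u<1$. Background mass routed to $q_1$ pays an extra loss bounded away from zero, which (F.3) omits. As (F.3) is tight to $o(w)$, that mass is $o(w)$. By Lemma 1, the cell of $q_1$ has mass at least $w-o(w)$. So it consists of the fact, up to a vanishing fraction.

Now fix $\kappa>1$ and $p_0<1/(e\kappa)$. Compare the optima at parameters $u$ and $\kappa u$, with $u$ just below $ep_0$, so that $\lambda/\lambda'=\kappa$. As $w\to0$, the routing term of (F.1) vanishes, and by Eq. (9) its left side tends to $\log(\kappa u/p_0)$. This approaches $1+\log\kappa$ as $u\uparrow ep_0$. □
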